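# A Short Proof of Nazareth's Theorem on the Generation of Conjugate Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of L. Nazareth on minimization without derivatives. It states that when his plane rotation algorithm is applied to a positive definite quadratic, from linearly independent directions and with any cyclic pattern in his recursively defined class $P$, the search directions converge to mutual conjugacy. Passing to a limit reduces the theorem to a single cycle in which every pair is already conjugate when its turn comes. Such a cycle is treated by following one inner product at a time, and no estimates are needed.

**1. Introduction.** Several methods for minimization without derivatives, notably that of Powell [1], try to build up a set of mutually conjugate search directions. Powell [2] showed that normalized directions may be combined by any orthogonal matrix, and then renormalized, without decreasing the absolute value of their determinant, which measures how nearly conjugate they are. Nazareth [3] studied the case in which pairs of directions are rotated through $\pm\pi/4$ in a cyclic order. He found an order for which the process can fail. His main result [3, Theorem 5.1] is that, on a positive definite quadratic, it succeeds for every order in a certain class $P$.

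Nazareth's proof bounds the ways in which a large inner product can move from one pair to another during a cycle. It takes five lemmas, three of them inductions carrying recursively defined constants. He used a related argument for the Jacobi eigenvalue process [4]. For that process there is also a theory which begins with Forsythe and Henrici [5] and has been extended by Hari and Begović Kovač [6], [7] to the generalized serial orderings. It yields convergence theorems for perturbed processes, such as [8, Proposition 4.3], which can be brought to bear on Nazareth's algorithm. These rest on norm estimates for products of Jacobi annihilators, however, and are stated for a differently defined class of orderings.

Here we prove Nazareth's theorem for the whole of $P$ by taking the limit first, so that we need only ask whether certain inner products are zero. The proof is self-contained, but several of its ingredients are borrowed. The determinant identity and the induction over the partition are from [3]. Examining the limit points of a monotone process is a standard device; see Zangwill [9]. Relation (2.2b) below is the simplest case of a recurrence familiar in the Jacobi theory [7, (3.6)], where reversal of orderings is also used [7, Proposition 2.6]. Our contribution is the reduction to Lemma 3.2 and the direct proof of that lemma. Section 2 describes the algorithm, Section 3 sets out the argument, and Appendix A contains the proofs.

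**2. The Algorithm.**

2.1. *The Iteration on a Quadratic.* Let $\psi(x)=a+b^Tx+\frac12x^TAx$, where $A$ is symmetric and positive definite of order $n\ge2$. We write $\langle x,y\rangle=x^TAy$, and $\|x\|$ for the corresponding norm.

Algorithm C of [3] starts from $n$ linearly independent directions. It takes its *current pair* $(p,q)$ from a *cyclic pattern*, i.e., a list of all $N=n(n-1)/2$ unordered pairs of indices, which is run through repeatedly. One pass through the list is a *cycle*. At each iteration the algorithm searches along $d_p$ and $d_q$, normalizes them by means of second differences of $\psi$, and rotates them through $\pm\pi/4$.

Second differences are exact for a quadratic. Hence, whatever the outcome of the searches, the normalized directions obey

$$
d_p'=\frac{d_p+\sigma d_q}{\|d_p+\sigma d_q\|},\qquad
d_q'=\frac{d_q-\sigma d_p}{\|d_q-\sigma d_p\|},\qquad
d_r'=d_r\quad(r\ne p,q).
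\tag{2.1a}
$$

The sign $\sigma=\pm1$ may be chosen freely at each iteration. If $\langle d_p,d_q\rangle=0$ the pair may also be left alone, which is the choice $\sigma=0$. Interchanging $p$ and $q$ merely changes the sign of $\sigma$.

Let $D^{(k)}$ have as its columns the normalized directions at the start of iteration $k$, and let $\gamma_k=\langle d_p,d_q\rangle$ for the current pair at that moment. As in [3], *convergence to mutual conjugacy* means that

$$A^{(k)}=D^{(k)T}AD^{(k)}\to I .$$

2.2. *Idle Steps.* All directions below have unit length.

*Definition 1.* A set $S$ of indices is *conjugate*, at a given moment, if $\langle d_i,d_j\rangle=0$ for all distinct $i,j\in S$.

*Definition 2.* A step (2.1a) is *idle* if $\langle d_p,d_q\rangle=0$ when it is taken.

An idle step is simply a rotation of an orthonormal pair:

$$
d_p'=c\,d_p+s\,d_q,\qquad d_q'=-s\,d_p+c\,d_q,\qquad c=(1+\sigma^2)^{-1/2}>0,\quad s=\sigma c .
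\tag{2.2a}
$$

It is undone by the idle step on the same pair with $-\sigma$ in place of $\sigma$. A set containing both $p$ and $q$ is conjugate before the step if and only if it is conjugate afterwards, since its directions are post-multiplied by an orthogonal matrix. Finally, for $r\ne p,q$, (2.2a) gives

$$
\langle d_p',d_r\rangle=c\,\langle d_p,d_r\rangle\qquad\text{whenever }\langle d_q,d_r\rangle=0 .
\tag{2.2b}
$$

**3. Convergence for Cyclic Patterns in $P$.**

3.1. *The Class $P$.* We restate the definition of [3, Section 5.1]. On a set with one index, the only pattern is the empty list. On a larger set $G$, a pattern belongs to $P$ if, for some partition of $G$ into nonempty groups $G_1$ and $G_2$, it consists of three consecutive lists $H$, $B$, $T$ such that:

(i) $H$ is a pattern in $P$ on $G_1$, and $T$ is a pattern in $P$ on $G_2$;

(ii) $B$ is a succession of *rows*, one for each index $h$ of one of the two groups. The row of $h$ pairs $h$ once with every index of the other group.

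We call $h$ the *leader* of its row. Either group may supply the leaders. The order of the rows is arbitrary, and so is the order within each row. For example, $G_1=\{1,2\}$ and $G_2=\{3,4\}$, with leaders 3 and 4, give

$$
\underbrace{(1,2)}_{H},\ \underbrace{(3,1),(3,2),\ (4,2),(4,1)}_{B},\ \underbrace{(3,4)}_{T}.
$$

3.2. *Proof of Convergence.* The plan is as follows. Because the determinant increases and is bounded, the steps become idle in the limit. Any limit of cycles is therefore a cycle of idle steps. For a pattern in $P$, such a cycle is possible only if the directions are mutually conjugate.

THEOREM 3.1 (NAZARETH, 1976). *Let $A$ be symmetric and positive definite, let the initial directions be linearly independent, and let the cyclic pattern belong to $P$. Then $A^{(k)}\to I$ for every choice of the values $\sigma$ permitted in (2.1a).*

We use two lemmas. The first holds for any order of the pairs.

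LEMMA 3.1. *If the initial directions are linearly independent, then $\gamma_k\to0$.*

The second contains all that we need to know about $P$. Its idea is that, while a leader is being rotated against members of a conjugate set, its inner product with an untouched member is only rescaled, by (2.2b). If that inner product is zero later, it was zero to begin with.

LEMMA 3.2. *Let unit vectors $d_i$, $i\in G$, undergo one cycle of steps (2.1a) according to a pattern in $P$ on $G$. If every step is idle, then $G$ is conjugate throughout the cycle.*

The lemmas and the theorem are proved in Appendix A.

**4. Conclusion.** The class $P$ enters the argument only through Lemma 3.2. Some restriction on the pattern is necessary, for the cycling example of [3, Section 4.1] consists of idle steps on directions that are not mutually conjugate.

The proof also allows a different pattern in $P$ to be used in each cycle. There are only finitely many patterns, so the subsequence in the proof of Theorem 3.1 can be chosen to use just one. On the other hand, passing to the limit does not produce an explicit constant like the $M(n)$ of [3, Lemma 5.5]. No such constant appears in the theorem, and none is needed to prove it.

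**Appendix A.**

*Proof. Lemma 3.1.* Suppose $D^{(k)}$ is nonsingular, so that $|\gamma_k|<1$. If $\sigma=\pm1$, forming the two numerators in (2.1a) multiplies the determinant by 2, and their lengths are $(2\pm2\gamma_k)^{1/2}$. Thus

$$
|\det D^{(k+1)}|=(1-\gamma_k^2)^{-1/2}\,|\det D^{(k)}| .
\tag{A.1}
$$

This also holds if $\sigma=0$, since then $\gamma_k=0$. The sequence $|\det D^{(k)}|$ is therefore positive and nondecreasing. It is bounded, because the columns have unit length. Hence the ratio of successive terms tends to 1, and (A.1) gives $\gamma_k\to0$. $\square$

*Proof. Lemma 3.2.* We use induction on the size of $G$, the case of one index being trivial. Idle steps preserve the conjugacy of $G$ in both directions, so it suffices to find one moment at which $G$ is conjugate.

1. Write the pattern as $H,B,T$. The induction hypothesis, applied to $H$ and to $T$, shows that

$$
G_1\text{ is conjugate at the start of }B,\qquad G_2\text{ is conjugate at the end of }B .
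\tag{A.2}
$$

From now on we consider only the steps of $B$. We may assume that the leaders lie in $G_2$. Otherwise, run $B$ backwards and exchange the names of $G_1$ and $G_2$; the steps are still idle, they are still arranged in rows, and (A.2) still holds.

2. Let $S$ consist of $G_1$ together with the leaders of the rows completed so far. We show that $S$ is conjugate after each row. Before the first row this is true by (A.2). Suppose it is true at the start of the row of $h$, and fix $r\in S$. There is a moment in this row at which $\langle d_h,d_r\rangle=0$:

- If $r\in G_1$, take the moment just before the step $(h,r)$, which is idle.
- If $r\in G_2$, take the end of the row. Neither $d_h$ nor $d_r$ is altered in the rest of $B$, so (A.2) applies.

Consider any step $(h,q)$ of the row before that moment. Here $q$ and $r$ are distinct members of $S$, and neither $d_q$ nor $d_r$ has yet been altered in this row. So $\langle d_q,d_r\rangle=0$, and by (2.2b) the step multiplies $\langle d_h,d_r\rangle$ by a nonzero number. It follows that $\langle d_h,d_r\rangle=0$ already at the start of the row.

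Since $r$ was arbitrary, $S\cup\{h\}$ is conjugate at the start of the row. It remains so to the end of the row, because it contains every pair that is rotated. After the last row $S=G$, and the lemma is proved. $\square$

*Proof. Theorem 3.1.* Suppose $A^{(k)}\not\to I$. Then, for some $\epsilon>0$, infinitely many cycles contain an iteration $k$ at which some entry of $A^{(k)}-I$ has absolute value at least $\epsilon$.

Each cycle has $N$ values of $\sigma$, taken from a finite set, and $N+1$ matrices of directions (including the first and the last), taken from a compact set. We may therefore select a subsequence of these cycles along which the list of values of $\sigma$ is fixed and each of the $N+1$ matrices converges.

By Lemma 3.1, the denominators in (2.1a) tend to $(1+\sigma^2)^{1/2}$ and the current pairs are conjugate in the limit. The $N+1$ limit matrices, whose columns have unit length, thus form a cycle of idle steps with the given pattern. By Lemma 3.2, each limit matrix $D$ satisfies $D^TAD=I$. So all the matrices $A^{(k)}$ in the selected cycles tend to $I$, contrary to the choice of those cycles. $\square$

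---

1. M. J. D. POWELL, "An efficient method for finding the minimum of a function of several variables without calculating derivatives," *Comput. J.*, v. 7, 1964, pp. 155–162.
2. M. J. D. POWELL, *Unconstrained Minimization Algorithms Without Computation of Derivatives*, U.K.A.E.A. Harwell Report HL72/1713, 1972.
3. L. NAZARETH, "Generation of conjugate directions for unconstrained minimization without derivatives," *Math. Comp.*, v. 30, 1976, pp. 115–131.
4. L. NAZARETH, "On the convergence of the cyclic Jacobi method," *Linear Algebra Appl.*, v. 12, 1975, pp. 151–164.
5. G. E. FORSYTHE & P. HENRICI, "The cyclic Jacobi method for computing the principal values of a complex matrix," *Trans. Amer. Math. Soc.*, v. 94, 1960, pp. 1–23.
6. V. HARI & E. BEGOVIĆ KOVAČ, "Convergence of the cyclic and quasi-cyclic block Jacobi methods," arXiv:1604.05825.
7. V. HARI & E. BEGOVIĆ KOVAČ, "On the convergence of complex Jacobi methods," arXiv:1810.12720.
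8. E. BEGOVIĆ KOVAČ & A. PERKOVIĆ, "Convergence of the Eberlein diagonalization method under the generalized serial pivot strategies," arXiv:2212.07774.
9. W. I. ZANGWILL, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, N. J., 1969.
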